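\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\title{The Regularity Dichotomy for Periodic Measures of Stable Linear Mean-Field Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

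\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the regularity of the periodic measures arising in ergodic linear-quadratic mean-field control. The state equation is a linear mean-field stochastic differential equation in $\R^n$, driven by one Brownian motion, with bounded measurable periodic coefficients and with mean and fluctuation exponentially stable in mean square. No nondegeneracy is assumed. We first prove a small ball estimate for linear stochastic flows which needs no regularity in time. Then we obtain a dichotomy. Either the periodic measure lies, at every phase, in the zero set of a nonzero polynomial of degree at most $n$, or it has at every phase a smooth density whose $k$-th derivatives are locally bounded by $e^{Kk^3}$. In the second case the law of every square integrable solution approaches it exponentially, in total variation and locally in every $C^k$. Finally, two examples show that the degree $n$ and the exponent $3$ cannot be lowered.
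\end{abstract}

\section{Introduction}

The long time laws of linear stochastic differential equations (SDEs) were studied by Dym \cite{Dym} in 1966 and by Zakai and Snyders \cite{ZS} in 1970. For a stable equation with additive noise the invariant measure is Gaussian, so it either lies in a hyperplane or has a smooth density. With multiplicative noise there is no explicit formula in general. For constant coefficients one can use the bracket condition introduced by H\"ormander \cite{Ho} in 1967; see Ichihara and Kunita \cite{IK} and, for linear equations, Brockett \cite{Br}. Dependence on time causes real difficulties for this method, as Cattiaux and Mesnager \cite{CM} pointed out in 2002.

For periodic coefficients the invariant measure is replaced by the periodic measure of Feng and Zhao \cite{FZ}. In 2025, Wu and Zhang \cite{WZ} attached a periodic measure to each admissible closed-loop strategy of an ergodic linear-quadratic (LQ) mean-field control problem. They expressed both the cost and the optimality conditions through it. Their measure is obtained as a Wasserstein limit, which gives no information on its local structure. It is natural to ask what such a measure can look like. Can it be fractal, like the stationary measures of many random affine contractions? Can it have both a singular and an absolutely continuous part, or a density of finite smoothness?

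We recall the closest results. H\"opfner, L\"ocherbach and Thieullen \cite{HLT} proved Harris recurrence in 2015 for diffusions with smooth periodic drift and time-independent diffusion coefficient, and obtained invariant densities in the analytic case. They assume a Lyapunov function and a bracket condition at an attainable point. Feng, Zhao and Zhong \cite{FZZ} obtained geometrically ergodic periodic measures in 2019 under dissipativity and nondegeneracy conditions. In 2020, He and Jiang \cite{HJ} showed that a transition law of a \emph{scalar} linear SDE with piecewise continuous coefficients is either a Dirac mass or smooth. Bena\"im and Tough \cite{BT} obtained $C^k$ invariant densities in 2023 for random maps of a compact manifold, under a submersion hypothesis and a spectral condition.

Algebraic obstructions to a density are known in other settings. Kusuoka \cite{Ku} proved in 1983 that a random vector in a finite sum of Wiener chaoses has a density unless it satisfies a polynomial equation, and Nourdin, Nualart and Poly \cite{NNP} bounded the degree in 2013. Mokkadem \cite{Mo} studied polynomial autoregressions on an algebraic variety in 1990. These results do not cover our equation, whose solution has in general an infinite chaos expansion.

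In this paper we answer the above questions in every dimension $n$, for all the admissible strategies of \cite{WZ}. The coefficients are merely bounded and measurable, and the noise may degenerate in any way. We prove in Theorem \ref{main} that a polynomial equation of degree at most $n$ is the only obstruction to a smooth density. When there is no such equation, the $k$-th derivatives of the density are at most $e^{Kk^3}(1+|x|)^{Kk}$. Moreover, every square integrable solution then acquires a $C^k$ density after a time of order $k$, and the Wasserstein convergence of \cite{WZ} improves to exponential convergence in total variation and locally in $C^k$.

The degree $n$ is optimal in each dimension. The exponent $3$ and the waiting time of order $k$ are optimal already in the plane, with $C^\infty$ coefficients. In particular, the periodic measure may be smooth although the law started from a point is not smooth at any multiple of the period. So the finite time dichotomy of \cite{HJ} fails for $n=2$, and our theorem cannot be deduced from smoothness of transition densities. To our knowledge the result is new even without mean-field terms. The main tool is a small ball estimate for linear SDEs with measurable coefficients (Proposition \ref{smallball}), analogous to the inequality of Carbery and Wright \cite{CW} for polynomials.

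The paper proceeds as follows. Section 2 formulates the problem and gives basic estimates. Section 3 contains the small ball estimate. In Section 4 we introduce a rank condition and show that it separates the two alternatives. The examples on optimality are in Section 5.

\section{Notation and Regularity Problem}

Let $W$ be a $1$-dimensional Brownian motion with augmented natural filtration $\{\F_t\}_{t\ge0}$. We write $|\cdot|$ for Euclidean and Hilbert--Schmidt norms, $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $(\mathcal P_2,w_2)$ for the $2$-Wasserstein space. Unless stated otherwise, $K$ and $c$ are positive constants which depend only on the coefficients and may change from line to line. Any further dependence is shown by a subscript.

In \cite{WZ} a linear mean-field system is controlled by a periodic strategy $u_t=\Theta_tX_t+\overline\Theta_t\E X_t+v_t$. After $u$ is substituted and the coefficients are renamed, the state equation in $\R^n$ reads
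\begin{equation}\label{state}
\dd X_t=(A_tX_t+\overline A_t\E X_t+b_t)\dd t+(C_tX_t+\overline C_t\E X_t+\sigma_t)\dd W_t,\qquad X_0=\xi .
\end{equation}
The initial state $\xi$ is always square integrable and independent of $W$. Define
\[
\dd\Phi_t=A_t\Phi_t\dd t+C_t\Phi_t\dd W_t,\qquad \dot\Psi_t=(A_t+\overline A_t)\Psi_t,\qquad \Phi_0=\Psi_0=I_n .
\]

\begin{assumption}
\textbf{(H1)} $A,\overline A,C,\overline C,b,\sigma$ are deterministic, bounded, measurable and $\tau$-periodic.\\
\textbf{(H2)} $\E|\Phi_t|^2+|\Psi_t|^2\le Ke^{-ct}$ for all $t\ge0$.
\end{assumption}

By the definition of admissibility in \cite{WZ}, both conditions hold for each admissible strategy there, and in particular for the optimal ones.

Because of the mean-field terms, the flow property belongs to the pair $(X,\E X)$. Put
\[
\mathbf A_t=\begin{pmatrix}A_t&\overline A_t&b_t\\0&A_t+\overline A_t&b_t\\0&0&0\end{pmatrix},\qquad
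\mathbf C_t=\begin{pmatrix}C_t&\overline C_t&\sigma_t\\0&0&0\\0&0&0\end{pmatrix},
\]
and let $\dd G_t=\mathbf A_tG_t\dd t+\mathbf C_tG_t\dd W_t$, $G_0=I_{2n+1}$. The matrix $G_t$ is block upper triangular with diagonal blocks $\Phi_t,\Psi_t,1$. It maps $\Z=\R^n\times\R^n\times\{1\}$ onto itself, and
\begin{equation}\label{lift}
(X_t,\E X_t,1)=G_t(\xi,\E\xi,1).
\end{equation}
We identify $\R^n$ with $\R^n\times\{0\}\times\{0\}$. This subspace contains the range of $\mathbf C_t$, and $G_t$ acts on it as $\Phi_t$. By (H1), for $T\in\tau\mathbb N$,
\begin{equation}\label{shift}
\{G_{T+t}G_T^{-1}\}_{t\ge0}\ \text{is a copy of $G$ independent of }\F_T .
\end{equation}
Let $\Lambda_t$ be the upper left $2n\times2n$ block of $G_t$. The following proposition constructs the periodic measure of \cite[Section 3]{WZ} in the form we need.

\begin{proposition}\label{periodic}
Assume {\rm(H1)--(H2)}. Then $\|\Lambda_t\|_2\le Ke^{-ct}$. There is a unique $\tau$-periodic family $\{\mu_t\}_{t\ge0}\subset\mathcal P_2(\R^n)$ formed by the laws of a solution of \eqref{state}, and every solution satisfies
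\begin{equation}\label{wass}
w_2(\PP_{X_t},\mu_t)\le K(1+\|\xi\|_2)e^{-ct}.
\end{equation}
Moreover, let $m_0$ be the mean of $\mu_0$ and let $T$ be a positive multiple of $\tau$. Every nonempty closed set $S\subset\Z$ with $G_TS\subset S$ a.s.\ contains $\supp\mu_0\times\{m_0\}\times\{1\}$.
\end{proposition}

\begin{proof}
Let $\Xi$ be the upper right block of $\Lambda_\tau$. By \eqref{shift}, the upper right block of $\Lambda_{j\tau}$ is a sum of $j$ terms. The $i$-th term is a product of independent factors distributed as $\Phi_{(j-i)\tau}$, $\Xi$ and $\Psi_{(i-1)\tau}$. So (H2) gives the bound on $\Lambda_{j\tau}$, and \eqref{shift} extends it to all $t$.

Consider the map of $\mathcal P_2(\Z)$ which sends the law of $\zeta$, independent of $W$, to the law of $G_\tau\zeta$. Its $j$-th iterate has Lipschitz constant at most $Ke^{-cj\tau}$. Hence it has a unique fixed point $\nu$, which attracts all orbits. The laws of vectors $(\xi,\E\xi,1)$ form a closed set, which is invariant by \eqref{lift}. Thus $\nu=\mu_0\otimes\delta_{m_0}\otimes\delta_1$ for some $\mu_0$ with mean $m_0$. Let $\mu_t$ be the law of the solution started from $\mu_0$. It is periodic by \eqref{shift}. Driving two solutions by the same $W$ gives \eqref{wass}, and hence uniqueness. Finally, for $z\in S$ the laws of $G_{jT}z$ are carried by $S$ and converge to $\nu$, so $\nu(S)=1$.
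\end{proof}

Now our question can be stated.

\medskip
\textbf{Problem (PM).} Under (H1)--(H2) alone, determine when $\mu_t$ has a density and how smooth this density must be.
\medskip

We use the Malliavin derivative $D$, its adjoint $D^*$ and the number operator $\mathcal L=D^*D$; see \cite[Chapters 1 and 2]{Nu}. Nelson's hypercontractivity theorem \cite[Theorem 1.4.1]{Nu} says that a random variable with chaos expansion $F=\sum_iF_i$ satisfies
\begin{equation}\label{nelson}
\|F\|_p^2\le\sum_{i\ge0}(p-1)^i\|F_i\|_2^2,\qquad p\ge2 .
\end{equation}
This also holds for Hilbert-valued $F$, since the Ornstein--Uhlenbeck semigroup satisfies $|e^{-s\mathcal L}F|\le e^{-s\mathcal L}|F|$.

Consider a general linear equation
\begin{equation}\label{linear}
\dd Y_t=\mathcal A_tY_t\dd t+\mathcal C_tY_t\dd W_t,\qquad Y_0=y\in\R^r,
\end{equation}
with deterministic measurable coefficients such that $|\mathcal A_t|+|\mathcal C_t|\le\beta$. Its chaos expansion is $Y_t=\sum_iY^i_t$, where $Y^0$ solves the equation without noise and $\dd Y^i=\mathcal AY^i\dd t+\mathcal CY^{i-1}\dd W$, $Y^i_0=0$, for $i\ge1$. For $\kappa\ge1$, It\^o's formula shows that $\Sigma^\kappa_t=\sum_i\kappa^i\E[Y^i_t(Y^i_t)^\top]$ is the Picard series of the solution to
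\begin{equation}\label{lyap}
\dot\Sigma^\kappa=\mathcal A\Sigma^\kappa+\Sigma^\kappa\mathcal A^\top+\kappa\,\mathcal C\Sigma^\kappa\mathcal C^\top,\qquad\Sigma^\kappa_0=yy^\top .
\end{equation}

\begin{lemma}\label{moments}
There is $K$ depending only on $\beta$ such that for $p\ge2$, $j\ge0$ and $t\ge0$,
\[
\|D^jY_t\|_p+\|D^j\mathcal LY_t\|_p\le2\sqrt{(j+2)!}\;e^{Kpt}|y| .
\]
\end{lemma}

\begin{proof}
We have $\|D^jY^i_t\|_2^2\le i^j\|Y^i_t\|_2^2$, $\mathcal LY^i_t=iY_t^i$ and $\max(i^j,i^{j+2})\le(j+2)!\,e^i$. By \eqref{nelson} the square of either norm is at most $(j+2)!\operatorname{tr}\Sigma_t^{ep}$. By \eqref{lyap}, $\operatorname{tr}\Sigma^\kappa_t\le e^{(2\beta+\kappa\beta^2)t}|y|^2$.
\end{proof}

The columns of $G$ and of $(G^{-1})^\top$ solve equations of the form \eqref{linear}. Hence
\begin{equation}\label{Gmom}
\|G_t\|_p+\|G_t^{-1}\|_p\le Ke^{Kpt},\qquad p\ge1,\ t\ge0,
\end{equation}
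and the same holds for their blocks $\Phi_t$ and $\Phi_t^{-1}$.

\section{Small ball behavior of linear stochastic flow}

In this section we consider \eqref{linear} on a fixed interval $[0,T]$. Neither periodicity nor stability is needed. We first show that amplifying the noise changes the second moment by a bounded factor in every direction, however small that moment is.

\begin{lemma}\label{compare}
For $\kappa\ge1$ there is $K$, depending only on $r,\beta,T,\kappa$, such that $\Sigma^\kappa_t\le K\Sigma^1_t$ for $t\in[0,T]$.
\end{lemma}

\begin{proof}
After a change of variables by the fundamental matrix of $\mathcal A$, and an increase of $\beta$, we may assume $\mathcal A=0$. By continuity it is enough to treat a positive definite initial value $\Sigma_0$ in place of $yy^\top$, with $K$ independent of $\Sigma_0$. Write $\Sigma=\Sigma^1$ and $\Sigma'=\Sigma^\kappa$. Both are nondecreasing in $t$, and $\Sigma\le\Sigma'$ by their Picard series. Let $s_1\ge\dots\ge s_r$ and $s_1'\ge\dots\ge s_r'$ be their eigenvalues. We use the fact that
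\begin{equation}\label{det}
0<M\le M'\quad\Longrightarrow\quad M'\le\frac{\det M'}{\det M}\,M ,
\end{equation}
which holds because all eigenvalues of $M^{-1/2}M'M^{-1/2}$ are at least $1$.

We prove by induction on $l$ that $s_l'\le Ks_l$ on $[0,T]$. Suppose that this is known for all indices less than $l$, which is no assumption if $l=1$. Then
\[
\frac{\det(\Sigma'+s_l'I)}{\det(\Sigma+s_l'I)}=\prod_{i=1}^r\frac{s_i'+s_l'}{s_i+s_l'}\le K^{l-1}2^{r-l+1}=:K_1 .
\]
By \eqref{det}, $\Sigma'_t\le K_1(\Sigma_t+s_l'(t)I)$. We insert this bound into the equation for $\Sigma'$ and use the equation for $\Sigma$:
\[
\Sigma'_t=\Sigma_0+\kappa\int_0^t\mathcal C_u\Sigma'_u\mathcal C_u^\top\dd u
\le\kappa K_1\Sigma_t+\kappa K_1\beta^2\Big(\int_0^ts_l'(u)\dd u\Big)I .
\]
Comparing the $l$-th eigenvalues gives
\[
s_l'(t)\le\kappa K_1s_l(t)+\kappa K_1\beta^2\int_0^ts_l'(u)\dd u .
\]
Since $s_l$ is nondecreasing, Gronwall's inequality yields $s_l'\le\kappa K_1e^{\kappa K_1\beta^2T}s_l$. This completes the induction. Hence $\det\Sigma'\le K\det\Sigma$, and \eqref{det} proves the lemma.
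\end{proof}

Lemma \ref{compare} gives a conditional reverse H\"older inequality. The passage from such an inequality to negative moments is a classical idea in the theory of BMO martingales (see \cite{Ka}), and we include the argument.

\begin{proposition}\label{smallball}
There are $\delta,K>0$, depending only on $r,\beta,T$, with the following property. Let $Y$ solve \eqref{linear}, let $\ell:[0,T]\to\R^r$ be deterministic, bounded and measurable, and put $Q=\int_0^T\ip{\ell_s}{Y_s}^2\dd s$. If $\E Q>0$, then
\[
\E\big[(Q/\E Q)^{-\delta}\big]\le K .
\]
\end{proposition}

\begin{proof}
By \eqref{nelson} and Lemma \ref{compare},
\[
\|\ip{\ell_s}{Y_s}\|_4^2\le\ip{\Sigma^3_s\ell_s}{\ell_s}\le K\,\E\ip{\ell_s}{Y_s}^2 .
\]
We apply this to the equation restarted at time $t$. The Markov property gives
\[
\E[\ip{\ell_s}{Y_s}^4|\F_t]^{1/2}\le K\,\E[\ip{\ell_s}{Y_s}^2|\F_t]
\]
for $s>t$, and this is trivial for $s\le t$. Put $M_t=\E[Q|\F_t]$. By Minkowski's inequality, $\E[Q^2|\F_t]\le K_0M_t^2$ for some $K_0\ge1$. Brownian martingales are continuous, so this inequality also holds at stopping times.

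Let $\eta=1/(16K_0)$ and $\varsigma_j=\inf\{t\le T:M_t\le\eta^jM_0\}$, with $\inf\emptyset=\infty$. On $\{\varsigma_j\le T\}$ we have $M_{\varsigma_j}=\eta^jM_0$. On this event the Paley--Zygmund inequality at $\varsigma_j$ and Markov's inequality at $\varsigma_{j+1}$ give, respectively,
\[
\PP\big(Q\ge\tfrac12\eta^jM_0\,\big|\,\F_{\varsigma_j}\big)\ge4\eta,\qquad
\PP\big(Q\ge\tfrac12\eta^jM_0,\ \varsigma_{j+1}\le T\,\big|\,\F_{\varsigma_j}\big)\le2\eta .
\]
Therefore $\PP(\varsigma_{j+1}\le T)\le(1-2\eta)\PP(\varsigma_j\le T)$. Since $M_T=Q$, we get $\PP(Q\le\eta^j\E Q)\le(1-2\eta)^j$. The conclusion holds for any $\delta>0$ with $\eta^{-\delta}(1-2\eta)<1$.
\end{proof}

\section{Regularity of periodic measures}

We return to \textbf{Problem (PM)}. Put $U_s=G_s^{-1}\mathbf C_sG_s$. The usual formula for the derivative of an SDE \cite[Section 2.2]{Nu} reads
\begin{equation}\label{DG}
D_sG_T=G_TU_s\qquad\text{for a.e. }s\le T .
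\end{equation}

\begin{definition}
Let $\h_T$ be the smallest linear space of matrices which contains $U_s(\omega)$ for a.e.\ $(s,\omega)\in[0,T]\times\Omega$. Equivalently, $\h_T$ is the range of the Gramian $\E\int_0^TU_s\otimes U_s\,\dd s$. Put $\h=\bigcup_{T>0}\h_T$ and $\h z=\{Uz:U\in\h\}$. The \emph{rank condition} is
\[
\textbf{(RC)}\qquad\h z=\R^n\quad\text{for every }z\in\Z .
\]
\end{definition}

The inclusion $\h z\subset\R^n$ always holds. The spaces $\h_T$ increase and have bounded dimension, so we can fix a positive multiple $T_0$ of $\tau$ with $\h_{T_0}=\h$. Let $\mathcal G_T$ be the support of the law of $G_T$ in the group of invertible matrices.

\begin{lemma}\label{lie}
Assume {\rm(H1)}, and let $T\ge T_0$ be a multiple of $\tau$. Then\\
(i) $g\h g^{-1}=\h$ for every $g\in\mathcal G_T$;\\
(ii) $[\h,\h]\subset\h$;\\
(iii) if a matrix $B$ satisfies $[\h,B]\subset\h$, then the class of $gBg^{-1}$ modulo $\h$ does not depend on $g\in\mathcal G_T$.
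\end{lemma}

\begin{proof}
By \eqref{shift}, $U_{T+s}=G_T^{-1}\widetilde U_sG_T$, where $\widetilde U$ is a copy of $U$ independent of $G_T$. By Fubini's theorem, for almost every value $g$ of $G_T$ we have $\widetilde U_s\in g\h g^{-1}$ a.e. Thus $\h\subset g\h g^{-1}$, and equality follows by comparing dimensions. This is a closed condition on $g$, so (i) holds.

For a fixed matrix $B$, let $F$ be the orthogonal projection of $G_TBG_T^{-1}$ onto $\h^\perp$. By \eqref{DG},
\[
D_s(G_TBG_T^{-1})=G_T[U_s,B]G_T^{-1}.
\]
Now $F$ is a.s.\ constant if and only if $DF=0$. By (i) this means that $[U_s,B]\in\h$ a.e.\ on $[0,T]\times\Omega$, that is, $[\h,B]\subset\h$. This gives (iii), by continuity in $g$. It also gives (ii), since $F=0$ when $B\in\h$.
\end{proof}

We first treat the case where (RC) fails. The minors of $\h z$ may then vanish identically and give no equation. We therefore add one more vector field, built from a contraction in $\mathcal G_T$. The principle that a contraction forces analytic invariant sets to be algebraic is known for self-affine curves; see Feng and K\"aenm\"aki \cite{FK}.

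\begin{proposition}\label{singular}
Assume {\rm(H1)--(H2)}. If {\rm(RC)} fails, then for each $t\ge0$ a nonzero polynomial of degree at most $n$ vanishes on $\supp\mu_t$.
\end{proposition}

\begin{proof}
Take a multiple $T\ge T_0$ of $\tau$ with $\|\Lambda_T\|_2<1$. Then some $g\in\mathcal G_T$ is a strict contraction of $\Z$. Let $z_0$ be its fixed point, and let $d=\min_{z\in\Z}\dim\h z<n$. The sets
\[
\{z\in\Z:\dim\h z\le d\}\qquad\text{and}\qquad\Pi=\R^n\times\{m_0\}\times\{1\}
\]
are closed and nonempty. They are invariant under $g$, by Lemma \ref{lie}(i) and by the periodicity of the mean of $\mu_t$, respectively. So both contain $z_0$.

Let $V_\lambda\subset\mathbb C^{2n+1}$ be the generalized eigenspaces of $g$, and let $H$ be the matrix equal to the scalar $\log|\lambda|$ on $V_\lambda$. It is real, it commutes with $g$, and $Hz_0=0$. On $\R^{2n}\times\{0\}$ its eigenvalues are negative. Hence
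\begin{equation}\label{euler}
|e^{sH}z-z_0|\le Ke^{-cs}|z-z_0|,\qquad z\in\Z,\ s\ge0 .
\end{equation}
On $\operatorname{Hom}(V_{\lambda'},V_\lambda)$ the map $B\mapsto gBg^{-1}$ has the single eigenvalue $\lambda/\lambda'$, while $B\mapsto[H,B]$ is the scalar $\log|\lambda/\lambda'|$. The second map is thus a linear combination of the spectral projections of the first, and so a polynomial in it. Consequently $[H,\h]\subset\h$.

Since $gHg^{-1}=H$, Lemma \ref{lie} shows that $\mathfrak k=\h+\R H$ is invariant under conjugation by every element of $\mathcal G_T$. Hence the closed set
\[
S=\{z\in\Z:\dim\mathfrak kz\le d\}
\]
satisfies $G_TS\subset S$ a.s. It contains $z_0$, because $\mathfrak kz_0=\h z_0$. By Proposition \ref{periodic} it contains $\supp\mu_0\times\{m_0\}\times\{1\}$.

We claim that $\Pi\not\subset S$. Otherwise $\dim\h z=d$ and $Hz\in\h z$ for all $z\in\Pi$. The vector fields $z\mapsto Uz$, $U\in\h$, are tangent to $\Pi$. By Lemma \ref{lie}(ii) they span an involutive distribution on $\Pi$ of constant rank $d<n$. The Frobenius theorem gives a smooth function $f$ near $z_0$ in $\Pi$, with $\dd f(z_0)\ne0$, which is annihilated by this distribution. The field $z\mapsto Hz$ lies in the distribution, so its flow preserves $\Pi$ and $f$. By \eqref{euler}, $f=f(z_0)$ near $z_0$, a contradiction.

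Take a basis $\{B_i\}$ of $\mathfrak k$ and form the matrix with columns $B_iz$, where $z=(x,m_0,1)$. By the claim, one of its minors of order $d+1$ is a nonzero polynomial $P(x)$. It has degree at most $d+1\le n$ and vanishes on $\supp\mu_0$.

Finally, let $t\in[0,\tau]$ and let $X$ start from $\mu_0$. Then $X_\tau=\phi(X_t)$, where $\phi$ is a random invertible affine map of $\R^n$ independent of $X_t$. Since $P(X_\tau)=0$ a.s., Fubini's theorem shows that $P\circ\phi$ vanishes on $\supp\mu_t$ for almost every realization of $\phi$.
\end{proof}

Next we assume (RC). For $z\in\Z$, let $X^z_T$ be the first $n$ coordinates of $G_Tz$. By \eqref{DG} its Malliavin matrix is
\begin{equation}\label{gamma}
\gamma=\Phi_T\Gamma\Phi_T^\top,\qquad\Gamma=\int_0^T(U_sz)(U_sz)^\top\dd s ,
\end{equation}
where $U_sz$ is regarded as a vector of $\R^n$. Each interval of length $T_0$ supplies a small negative moment, and the orders of these moments add up.

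\begin{proposition}\label{inverse}
Assume {\rm(H1)} and {\rm(RC)}. There are $a,K_*>0$ such that for all $p\ge1$, $T\ge K_*p$ and $z\in\Z$,
\[
\|(\det\gamma)^{-1}\|_p\le e^{K_*pT}|z|^a .
\]
\end{proposition}

\begin{proof}
The function $q(\theta,z)=\E\int_0^{T_0}\ip{\theta}{U_sz}^2\dd s$ is a polynomial on $\R^n\times\Z$, homogeneous of degree $2$ in $\theta$. By (RC) it is positive for $\theta\ne0$. A continuous semialgebraic function on a closed semialgebraic set has polynomial growth \cite[Proposition 2.6.2]{BCR}. We apply this to $1/q$ on $\{|\theta|=1\}\times\Z$. Since $|z|\ge1$ on $\Z$, there is $a_0>0$ with
\begin{equation}\label{loj}
q(\theta,z)\ge c|\theta|^2|z|^{-a_0}.
\end{equation}

Fix a unit vector $\theta$, and put $\theta_s=(\Phi_s^{-1})^\top\theta$ and $z_s=G_sz$. Then $\ip{\theta}{U_sz}=\ip{\theta_s}{\mathbf C_sz_s}$ is a linear function of $Y_s=\theta_sz_s^\top$ with bounded deterministic coefficients. By It\^o's formula, $Y$ solves an equation of the form \eqref{linear} whose coefficients do not depend on $(\theta,z)$. Set
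\[
Q_j=\int_{jT_0}^{(j+1)T_0}\ip{\theta}{U_sz}^2\dd s,\qquad q_j=\E[Q_j|\F_{jT_0}]=q(\theta_{jT_0},z_{jT_0}),
\]
where the last equality comes from \eqref{shift}. Proposition \ref{smallball}, \eqref{loj} and $1\le|\Phi_s||\theta_s|$ give
\[
\E\big[(Q_j/q_j)^{-\delta}\,\big|\,\F_{jT_0}\big]\le K,\qquad q_j^{-1}\le K|G_{jT_0}|^{2+a_0}|z|^{a_0}.
\]

Let $J=\lceil2p/\delta\rceil$ and $T\ge JT_0$. Then
\[
\ip{\Gamma\theta}{\theta}^{-1}\le\Big(\max_{0\le j<J}Q_j\Big)^{-1}\le\Big(\max_{0\le j<J}q_j^{-1}\Big)\prod_{j=0}^{J-1}(Q_j/q_j)^{-1/J}.
\]
By successive conditioning, the product has norm at most $K^{1/\delta}$ in $L^{\delta J}$, and hence in $L^{2p}$. By \eqref{Gmom}, the last maximum has norm at most $KJe^{KpJT_0}|z|^{a_0}$ in $L^{2p}$. Thus
\begin{equation}\label{direction}
\|\ip{\Gamma\theta}{\theta}^{-1}\|_p\le e^{Kp^2}|z|^{a_0}\qquad\text{for }T\ge Kp .
\end{equation}

For a positive definite matrix $M$, the Gaussian integral in polar coordinates gives $(\det M)^{-1/2}=\int\ip{M\theta}{\theta}^{-n/2}\dd\theta$, where $\dd\theta$ is the uniform probability on the unit sphere. We apply this and Jensen's inequality to $\Gamma+\varepsilon I$, and let $\varepsilon\downarrow0$. The result is
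\[
\E(\det\Gamma)^{-p}\le\sup_{|\theta|=1}\E\ip{\Gamma\theta}{\theta}^{-np}.
\]
By \eqref{gamma}, $(\det\gamma)^{-1}\le|\Phi_T^{-1}|^{2n}(\det\Gamma)^{-1}$. The proposition follows, with $a=na_0$, from the Cauchy--Schwarz inequality, \eqref{Gmom}, and \eqref{direction} with $2np$ in place of $p$.
\end{proof}

We now integrate by parts, estimating the weights pointwise as in Bally and Caramellino \cite{BC}. The resulting powers of $|z|$ need not be integrable, since only second moments of the state are available. They will be cancelled by the small probability of reaching a given ball from far away.

\begin{proposition}\label{ibp}
Assume {\rm(H1)--(H2)} and {\rm(RC)}. There is $K$ such that every solution of \eqref{state} satisfies
\[
|\E\,\partial^\alpha\varphi(X_t)|\le e^{Kk^3}(R+|\E\xi|)^{Kk}\sup|\varphi|
\]
whenever $k\ge1$, $|\alpha|\le k$, $t\ge Kk$, $R\ge1$, and $\varphi\in C^\infty(\R^n)$ is supported in $\{|x|\le R\}$.
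\end{proposition}

\begin{proof}
Fix $T\in[8K_*k,8K_*k+\tau]$ and $z=(x,y,1)\in\Z$. Write $F=X^z_T$ and $\Delta=\det\gamma$. Let $\gamma^\sharp$ be the adjugate of $\gamma$, and put $h_i=\sum_l\gamma^\sharp_{il}DF^l$. For a test function $\psi$,
\[
\ip{D\psi(F)}{h_i}=\Delta\,\partial_i\psi(F),\qquad D^*h_i=\sum_l\big(\gamma^\sharp_{il}\mathcal LF^l-\ip{D\gamma^\sharp_{il}}{DF^l}\big).
\]
Starting from $P_0=1$, duality gives $\E[\partial_i\psi(F)\Delta^{-2j}P_j]=\E[\psi(F)\Delta^{-2j-2}P_{j+1}]$ for $j<k$, where
\begin{equation}\label{rec}
P_{j+1}=\Delta P_jD^*h_i-\Delta\ip{DP_j}{h_i}+(2j+1)P_j\ip{D\Delta}{h_i}.
\end{equation}
To justify this, note that $\Delta,P_j,h_i$ and all their derivatives have moments of every order, and that $\Delta^{-1}\in L^{8k}$. Approximating $\Delta$ by $\Delta+\varepsilon$, we see that $\Delta^{-2j-1}P_jh_i$ lies in $\mathbb D^{1,2}(L^2[0,T])$, and so in the domain of $D^*$. Choosing the successive indices $i$ according to $\alpha$, we obtain
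\begin{equation}\label{weight}
\E\,\partial^\alpha\varphi(F)=\E\big[\varphi(F)\Delta^{-2|\alpha|}P_{|\alpha|}\big].
\end{equation}

For a smooth random variable $V$, put $[V]_j=\sum_{i=0}^j|D^iV|/i!$. By the Leibniz rule this quantity is submultiplicative, for products and for inner products. Also $[DV]_{j-1}\le j[V]_j$. Let $N=1+\sum_l([DF^l]_k+[\mathcal LF^l]_k)$. Then
\[
[\Delta]_k+[h_i]_k\le KN^{2n},\qquad[D^*h_i]_{k-1}\le KkN^{2n}.
\]
So \eqref{rec} yields $[P_{j+1}]_{k-j-1}\le Kk^2N^{4n}[P_j]_{k-j}$, and therefore $|P_j|\le(Kk^2N^{4n})^j$. Since $T\le Kk$, Lemma \ref{moments} and Proposition \ref{inverse} give
\[
\|N\|_{16nk}\le e^{Kk^2}|z|,\qquad\|\Delta^{-1}\|_{8k}\le e^{Kk^2}|z|^a .
\]
With $a_1=2a+4n$, it follows from \eqref{weight} and H\"older's inequality that
\[
|\E\,\partial^\alpha\varphi(F)|\le e^{Kk^3}|z|^{a_1k}\,\PP(|F|\le R)^{1/2}\sup|\varphi| .
\]

The middle component of $G_Tz$ solves a stable ordinary differential equation started from $y$, so its norm is at most $K(1+|y|)$. On $\{|F|\le R\}$ we therefore have $|z|\le|G_T^{-1}||G_Tz|\le K(R+|y|)|G_T^{-1}|$. By Markov's inequality and \eqref{Gmom},
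\[
|z|^{a_1k}\,\PP(|F|\le R)^{1/2}\le\big(K(R+|y|)\|G_T^{-1}\|_{2a_1k}\big)^{a_1k}\le e^{Kk^3}(R+|y|)^{a_1k}.
\]
Hence, uniformly in $x$,
\begin{equation}\label{uniform}
|\E\,\partial^\alpha\varphi(X^z_T)|\le e^{Kk^3}(R+|y|)^{a_1k}\sup|\varphi| .
\end{equation}
Any $t\ge8K_*k$ can be written as $j\tau+T$ with an integer $j\ge0$ and $T$ as above. By \eqref{lift} and \eqref{shift} we may apply \eqref{uniform} conditionally, with $z=(X_{j\tau},\E X_{j\tau},1)$. Since $|\E X_{j\tau}|\le K(1+|\E\xi|)$, the proposition follows.
\end{proof}

We can now solve \textbf{Problem (PM)}.

\begin{theorem}\label{main}
Assume {\rm(H1)--(H2)}. Exactly one of the following alternatives holds.

\smallskip
{\rm(I)} {\rm(RC)} fails, and each $\mu_t$ is carried by the zero set of a nonzero polynomial of degree at most $n$.

\smallskip
{\rm(II)} {\rm(RC)} holds, and each $\mu_t$ has a density $\rho_t\in C^\infty(\R^n)$.

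\smallskip\noindent
In case {\rm(II)} there are $K,c>0$ such that for all $k\ge1$, $|\alpha|\le k$ and $x\in\R^n$,
\begin{equation}\label{bound}
|\partial^\alpha\rho_t(x)|\le e^{Kk^3}(1+|x|)^{Kk},\qquad t\ge0 .
\end{equation}
Moreover, in this case, for every solution of \eqref{state} and $t\ge Kk$, the law of $X_t$ has a density $f_t\in C^k(\R^n)$, and
\begin{equation}\label{conv}
|\partial^\alpha(f_t-\rho_t)(x)|\le K_{k,\xi}(1+|x|)^{Kk}e^{-ct},\qquad\int_{\R^n}|f_t-\rho_t|\,\dd x\le K_\xi e^{-ct}.
\end{equation}
\end{theorem}

\begin{proof}
If (RC) fails, we apply Proposition \ref{singular}. Suppose that (RC) holds, and let $B$ be the open unit ball around $x$. We use Proposition \ref{ibp} with $R=1+|x|$ and with $k+n+2$ in place of $k$. For $t\ge Kk$, the distributional derivatives of $\PP_{X_t}$ up to order $k+n+2$ are measures on $B$, with total variation at most $e^{Kk^3}(1+|x|+|\E\xi|)^{Kk}$.

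A measure whose first derivatives are measures is absolutely continuous. So $\PP_{X_t}$ has a density $f_t$ in $W^{k+n+1,1}(B)$. We apply the Sobolev embedding $W^{n+1,1}(B)\subset C_b(B)$, whose constant depends only on $n$, to each $\partial^\alpha f_t$. This shows that $f_t\in C^k(\R^n)$ and
\begin{equation}\label{ft}
|\partial^\alpha f_t(x)|\le e^{Kk^3}(1+|x|+|\E\xi|)^{Kk},\qquad|\alpha|\le k,\ t\ge Kk .
\end{equation}
For the solution started from $\mu_0$, periodicity removes the restriction on $t$. This proves (II) and \eqref{bound}.

To prove \eqref{conv}, put $f=f_t-\rho_t$ and $j=n+k+1$. Take a smooth function $\chi$ supported in the unit ball, with integral $1$ and with vanishing moments of orders $1,\dots,j-1$. Let $\chi_\varepsilon=\varepsilon^{-n}\chi(\cdot/\varepsilon)$ for $0<\varepsilon\le1$. We use Taylor's formula, together with \eqref{bound} and \eqref{ft} at the order $k+j\le(n+3)k$. For $t\ge Kk$ this gives
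\[
|\partial^\alpha f-\chi_\varepsilon*\partial^\alpha f|(x)\le K_{k,\xi}(1+|x|)^{Kk}\varepsilon^j .
\]
The function $\partial^\alpha\chi_\varepsilon$ has Lipschitz constant at most $K_k\varepsilon^{-j}$. Hence, with $c$ as in \eqref{wass},
\[
|\chi_\varepsilon*\partial^\alpha f|=|\partial^\alpha\chi_\varepsilon*f|\le K_{k,\xi}\,\varepsilon^{-j}e^{-ct}.
\]
The choice $\varepsilon^j=e^{-ct/2}$ proves the first estimate in \eqref{conv}, with a rate independent of $k$. By \eqref{wass} the second moments of $X_t$ and $\mu_t$ are bounded. Thus $\int|f|\,\dd x\le K_\xi(R^Ke^{-ct/2}+R^{-2})$ for all $R\ge1$. Taking $R^{K+2}=e^{ct/2}$ gives the second estimate.
\end{proof}

\begin{remark}
If $\mu_t$ has a nonzero absolutely continuous part at one phase, then by Theorem \ref{main} it is smooth at all phases. In case (I) we make no claim about the regularity of $\mu_t$ along the algebraic set.
\end{remark}

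\begin{remark}
Wu and Zhang \cite[Section 4]{WZ} reduce the ergodic average of a quadratic cost to an integral over one period. In case (II), the second estimate in \eqref{conv} gives the same reduction for every bounded Borel $\tau$-periodic function $\varphi$:
\[
\lim_{T\to\infty}\frac1T\int_0^T\E\varphi(t,X_t)\dd t=\frac1\tau\int_0^\tau\!\!\int_{\R^n}\varphi(t,x)\rho_t(x)\,\dd x\,\dd t .
\]
\end{remark}

\section{Examples}

We end with two examples showing that Theorem \ref{main} is sharp. In both of them $\overline A=\overline C=0$, so $\Psi_t=\E\Phi_t$ and (H2) only has to be checked for $\Phi$.

\begin{example}[the degree $n$]
For $n=1$ the degree obviously cannot be lowered, so let $n\ge2$. We compute with polynomials in a variable $w$ modulo $w^{n+1}$, and identify $x\in\R^n$ with $1+x_1w+\dots+x_nw^n$. Let $h=w+\dots+w^{n-1}$ and consider
\[
\dd X_t=\big(-w\,\partial_wX_t+\tfrac12h^2X_t\big)\dd t+hX_t\,\dd W_t .
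\]
\end{example}

This is an equation of the form \eqref{state} with constant coefficients. By It\^o's formula,
\[
X_t(w)=X_0(e^{-t}w)\exp\Big(\sum_{j=1}^{n-1}\zeta^j_tw^j\Big),\qquad\zeta^j_t=\int_0^te^{-j(t-s)}\dd W_s .
\]
The difference of two initial states has no constant term, so $\|\Phi_t\|_2\le Ke^{-t}$ and (H2) holds. The vector $\zeta_t$ converges in law to a Gaussian vector with the nondegenerate covariance $(1/(i+j))_{1\le i,j<n}$. Hence $\supp\mu_t$ is the set where the coefficient of $w^n$ in $\log(1+x_1w+\dots+x_nw^n)$ vanishes.

This set is the Cayley hypersurface \cite{EE}. It is a graph $x_n=P(x_1,\dots,x_{n-1})$, where the polynomial $P$ contains the monomial $(-1)^nx_1^n/n$. For instance, it is $x_2=x_1^2/2$ for $n=2$, and $x_3=x_1x_2-x_1^3/3$ for $n=3$. A polynomial vanishing on this graph is divisible by $x_n-P$. So we are in case (I), but no nonzero polynomial of degree less than $n$ vanishes on $\supp\mu_t$.

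\begin{example}[the waiting time and the exponent $3$]
Let $n=2$ and $\tau=3$. Take a smooth $3$-periodic function $\chi$ which vanishes on $[1,3]$ and satisfies $\int_0^1\chi^2\dd t=1$. Put $\chi_i(t)=\chi(t-i)$, and let $X=(V,Y)$ solve
\[
\left\{\begin{aligned}
\dd V&=(-5\chi_1^2+\tfrac12\chi_2^2)V\dd t+(\chi_0+\chi_2V)\dd W,\\
\dd Y&=\big(\chi_0^2+(-5\chi_1^2+2\chi_2^2)Y\big)\dd t+2(\chi_0V+\chi_2Y)\dd W .
\end{aligned}\right.
\]
\end{example}

Put $Z=Y-V^2$ and $\lambda=e^{-5}$. The $i$-th period has three stages. The first adds a variable $\zeta_i$ to $V$ and leaves $Z$ unchanged. The second multiplies $(V,Y)$ by $\lambda$. The third multiplies $V$ by $e^{\eta_i}$ and $Y$ by $e^{2\eta_i}$. All the $\zeta_i,\eta_i$ are independent standard normal variables. With $g_i=V_{3i-3}+\zeta_i$, we have
\begin{equation}\label{ex}
V_{3i}=\lambda e^{\eta_i}g_i,\qquad Z_{3i}=e^{2\eta_i}\big(\lambda Z_{3i-3}+(\lambda-\lambda^2)g_i^2\big).
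\end{equation}
Condition (H2) holds, since
\[
\Phi_3=\lambda\begin{pmatrix}e^{\eta_1}&0\\2\zeta_1e^{2\eta_1}&e^{2\eta_1}\end{pmatrix},\qquad\E|\Phi_3|^2=e^{-8}+5e^{-2}<1 .
\]

Given $X_0,\eta_1,\eta_2$, the pair $(g_1,g_2)$ is a nondegenerate Gaussian vector. The Jacobian of $(g_1,g_2)\mapsto(V_6,Z_6)$ vanishes only for $g_1=0$. Hence $\mu_0$ is absolutely continuous, and we are in case (II). By \eqref{ex}, the laws of $X_{3j}$ started from the origin are carried by $\{y\ge v^2\}$, and so is their limit $\mu_0$.

\emph{The waiting time.} Let $X_0=0$, $j\ge1$ and $0<\varepsilon\le1$. By successive conditioning, the event
\[
\{|g_i|\le\sqrt\varepsilon\ \text{ and }\ \eta_i\le0\ \text{ for }1\le i\le j\}
\]
has probability at least $(c\sqrt\varepsilon)^j$. On this event $|V_{3j}|\le1$ and $Z_{3j}\le\varepsilon$, by \eqref{ex}. Suppose that $X_{3j}$ has a $C^k$ density. This density vanishes below the parabola $y=v^2$, so Taylor's formula in $y$ gives
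\[
\PP(|V_{3j}|\le1,\ Z_{3j}\le\varepsilon)=O(\varepsilon^{k+1}).
\]
Therefore $j\ge2(k+1)$. Thus a time of order $k$ is necessary in Theorem \ref{main}, and $X_{3j}$ has no smooth density for any $j$.

\emph{The exponent.} Now let $X_0$ have law $\mu_0$, and choose $R\ge1$ with $\PP(|V_0|\le R,\,Z_0\le R)\ge\frac12$. For $j\ge1$ put $\varepsilon=e^{-j^2}$, and consider the event
\[
\{|V_0|\le R,\ Z_0\le R\}\cap\{|g_i|\le\sqrt\varepsilon\ \text{ and }\ \eta_i\le-j/2\ \text{ for }1\le i\le j\}.
\]
Its probability is at least $\frac12\big(c\sqrt\varepsilon\;\PP(\eta_1\le-j/2)\big)^j\ge e^{-K_0j^3}$ for some $K_0$. On this event $Z_{3i}\le\frac12e^{-j}(Z_{3i-3}+\varepsilon)$ for $i\le j$. Hence $Z_{3j}\le(R+1)\varepsilon$, and also $|V_{3j}|\le1$.

Let $M_k$ be the maximum of $|\partial_y^k\rho_0|$ on $[-1,1]\times[0,2]$. Taylor's formula gives $\rho_0(v,v^2+s)\le M_ks^k$ for $|v|\le1$ and $0\le s\le1$. Since $X_{3j}$ has law $\mu_0$, we get
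\[
e^{-K_0j^3}\le2M_k\big((R+1)e^{-j^2}\big)^k\qquad\text{whenever }(R+1)e^{-j^2}\le1 .
\]
Taking $j=\lfloor k/(2K_0)\rfloor$ gives $\log M_k\ge kj^2/2-Kk$ for large $k$. Together with \eqref{bound}, this shows that
\[
e^{ck^3}\le M_k\le e^{Kk^3}\qquad\text{for all large }k .
\]
So the exponent $3$ in \eqref{bound} cannot be lowered.

\begin{remark}
Both examples are optimal states of ergodic LQ problems as in \cite{WZ}. Add a control $u_t\in\R^n$ to the drift. Let $P_t=\E\int_t^\infty(\Phi_s\Phi_t^{-1})^\top\Phi_s\Phi_t^{-1}\dd s$, which is the periodic solution of $\dot P+A^\top P+PA+C^\top PC+I_n=0$. Take the running cost
\[
\varepsilon|X|^2-2\varepsilon\ip{PX}{u}+|u|^2-2\varepsilon\ip{Pb+C^\top P\sigma}{X}.
\]
For small $\varepsilon>0$ its quadratic part is uniformly positive definite, as \cite{WZ} requires. It\^o's formula for $\varepsilon\ip{PX}{X}$ shows that the ergodic cost of an admissible strategy equals a constant plus the time average of $\E|u_t|^2$. Hence $u=0$ is optimal.
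\end{remark}

\end{document}
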